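\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,natbib,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\rset{\mathbb{R}}
\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cN{\mathcal{N}}
\def\cL{\mathcal{L}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}
\def\hS{\widehat{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Exact whitening in multivariate linear models]{Exact whitening in multivariate linear models from polylogarithmically many observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the Gaussian multivariate linear model with $n$ observations, $q\gg n$ responses and an unknown covariance matrix $\Sigma$. We show that it can be reduced to the model with a known covariance matrix, even when the law of the noise cannot be learned in total variation. More precisely, let $\Sigma$ be any Toeplitz matrix with eigenvalues between two fixed positive constants, let the number of predictors be fixed and let $n\gg\log^4q$. We give a polynomial-time randomized transformation of the data which makes the noise white up to a vanishing total variation distance, and which loses a vanishing fraction of the signal-to-noise ratio. Hence not knowing $\Sigma$ costs only a factor $1+o(1)$ in the noise level, for every decision problem on the coefficient matrix with bounded loss. In particular, the signal threshold for support recovery is that of the oracle, constant included. The theorem holds for all linear covariance structures, with a sample size that we match, up to logarithmic factors, by a lower bound. In contrast, when $\Sigma^{-1}$ is only known to be sparse, such a reduction requires $n$ to be at least of order $q$.
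\end{abstract}

\maketitle

\section{Introduction}

In many experiments, thousands of dependent responses are measured on a few dozen samples, and one wants to know which responses are affected by which predictors. The usual model is
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $Y$ is the $n\times q$ matrix of responses, $X$ is a known $n\times p$ design of rank $p<n$, $B$ is an unknown $p\times q$ matrix, and the rows of $E$ are independent $\cN(0,\Sigma)$ vectors. An oracle who knows $\Sigma$ multiplies \eqref{eq:model} on the right by $\Sigma^{-1/2}$. The noise becomes white, and the whole theory of the classical linear model applies.

When $\Sigma$ is unknown, \citet{rothman} and \citet{leeliu} combine a penalized estimator of $B$ with a sparse estimator of $\Sigma^{-1}$. \citet{perrot} take $\Sigma$ to be Toeplitz, whiten the data with an estimator computed from the residuals, and apply the Lasso. They study sign consistency when $q$ grows polynomially in $n$. Their conditions require $\Sigma$ and $\Sigma^{-1}$ to be estimated at the parametric rate $(nq)^{-1/2}$, which they check for AR(1) noise. Their software, however, handles general stationary noise, and in their simulations the whitened Lasso performs like the oracle.

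This raises a question which is not specific to the Lasso or to AR(1) processes. When $q\gg n$, can the dependence really be removed, so that everything the oracle can do can be done without knowing $\Sigma$? Multiplying by $\hS^{-1/2}$ is not enough. The law $\cN(0,\hS^{-1/2}\Sigma\hS^{-1/2})$ is close to $\cN(0,I)$ in total variation only if its covariance is close to $I$ in Frobenius norm, and the $q$ parameters of a general Toeplitz matrix cannot be estimated to this accuracy when $n\ll q$.

In this paper, we prove that the answer is nevertheless positive. We compute a slight overestimate $\hS$ of $\Sigma$, and we use the residuals to generate a small additional noise with law $\cN(0,\hS-\Sigma)$. The total noise then has the known covariance $\hS$. The main point is that one can sample from $\cN(0,\hS-\Sigma)$, up to a negligible total variation distance, without being able to learn this law.

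Theorem~\ref{th:main} carries out this programme whenever $\Sigma$ belongs to a known linear space. Up to logarithmic factors, it uses no more observations than are needed to estimate $\Sigma$ in relative operator norm, see Proposition~\ref{prop:lower}. For stationary noise, $q$ may be as large as $\exp(o(n^{1/4}))$ and the spectral density need not have any smoothness. Theorem~\ref{th:sparse} shows that the situation is different for sparse precision matrices: estimation in operator norm is still easy, but removing the dependence takes at least of order $q$ observations. The two modelling strategies recalled above are thus separated by an exponential gap.

Let us now discuss earlier work. Toeplitz matrices have been estimated in operator norm by \citet{cairenzhou} under smoothness conditions, and by \citet{eldar} from $O(\log^2q)$ observations without such conditions. Adding a complementary noise is a classical device when $\Sigma$ is known; it underlies the description of knockoffs by \citet{lifithian}. Total variation approximations of experiments with unknown covariance were obtained by \citet{carter} for unknown variances in regression, by \citet{golubev} for smooth spectral densities, and by \citet{butucea} for a single $q$-dimensional observation whose covariance is close to a linear space of dimension $D$ with $D^{10}\log q=o(q)$. These equivalences lose no information, but they rely on smoothness or low dimension. By accepting a loss of $1+o(1)$ in the noise level, we can take $D$ exponentially large in a power of $n$.

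Simulation without learning goes back to the Bernoulli factory of \citet{keane}. It is also the subject of sample amplification, where the sample size is typically the square root of the number of parameters \citep{axelrod}. The closest result in spirit is that of \citet{lou}, who turn a scalar $\cN(\theta,1)$ observation into an $\cN(f(\theta),\sigma^2)$ observation, with $\sigma^2$ polylogarithmic in the inverse accuracy. Their reduction is applied entry by entry. Here the unknown matrices have no common eigenbasis, and our construction is different. One of its steps uses the Gaussian splitting identity of randomized selective inference \citep{tiantaylor,rasines}, whose limitations under unknown covariance are studied by \citet{dharamshi}. To our knowledge, no reduction to a known covariance was available for general Toeplitz matrices with $n\ll q$.

The results are stated in Section~\ref{sec:theo} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:lemmas} contains three technical lemmas.

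\section{Theoretical results}\label{sec:theo}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\preceq$ for the Loewner order. The letters $C$ and $c$ denote positive absolute constants. Throughout, $q\geq2$, $\eps\in(0,1]$ and $\delta\in(0,1/2]$.

Let $\cC$ be a class of covariance matrices. An \emph{$(\eps,\delta)$-whitening of $\cC$} is a randomized map $Y\mapsto(\hS,\widetilde Y)$, with $\hS$ positive definite, such that for all $B\in\rset^{p\times q}$ and all $\Sigma\in\cC$:
\begin{enumerate}[label=(W\arabic*)]
\item\label{W1} $\Sigma\preceq\hS\preceq(1+\eps)\Sigma$ with probability at least $1-\delta$;
\item\label{W2} the total variation distance between the laws of $(\hS,\widetilde Y)$ and $(\hS,XB+Z\hS^{1/2})$ is at most $\delta$, where $Z$ is a standard Gaussian $n\times q$ matrix independent of $\hS$.
\end{enumerate}
Thus, up to an event of probability $\delta$, the matrix $\widetilde Y\hS^{-1/2}$ equals $XB\hS^{-1/2}$ plus a noise which is exactly white and independent of $\hS$.

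\subsection{Case where $\Sigma$ belongs to a linear space}

If $L$ is a linear space of symmetric $q\times q$ matrices with a Frobenius-orthonormal basis $A_1,\dots,A_D$, let
$$
v(L)=\Big\|\sum_{i=1}^DA_i^2\Big\|.
$$
This number does not depend on the basis. It is at most $(q+1)/2$, which is its value for the space of all symmetric matrices.

Let $\cL$ be a known linear space of symmetric matrices containing $I$, and let $\kappa\geq1$. For a positive definite $S\in\cL$, put $\cL_S=S^{-1/2}\cL S^{-1/2}$. We define
$$
\cC(\cL,\kappa)=\{\Sigma\in\cL:\ I\preceq\Sigma\preceq\kappa I\}
\quad\textrm{and}\quad
v^*=\sup_{\Sigma\in\cC(\cL,\kappa)}v(\cL_\Sigma).
$$

\begin{theo}\label{th:main}
There is an absolute constant $C$ such that $\cC(\cL,\kappa)$ has an $(\eps,\delta)$-whitening whenever
\begin{equation}\label{eq:n}
n-p\ \geq\ C\,\frac{v^*+p}{\eps^2}\,\log^3\Big(\frac{pq\kappa}{\delta}\Big).
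\end{equation}
Given a basis of $\cL$ and the number $v^*$, it is computed with a number of arithmetic operations, matrix square roots and Gaussian draws which is polynomial in $n$, $q$, $\kappa$ and $1/\delta$. In both statements, $v^*$ may be replaced by any upper bound.
\end{theo}

The proof of Theorem~\ref{th:main} is in Section~\ref{sec:proofs}. Its core is the following proposition, which reverses the sign of an unknown perturbation $\theta$ of the identity.

\begin{prop}\label{prop:sampler}
There are absolute constants $C,c$ with the following property. Let $L$ be a linear space of symmetric $q\times q$ matrices, let $d\geq v(L)+p$, let $K\geq C\log(qd/\delta)$ be an integer and let $m=\lceil CdK^2/\eps^2\rceil$. There is a randomized algorithm which maps $Km$ vectors of $\rset^q$ to a $q\times p$ matrix $\xi$ in such a way that, for every $\theta\in L$ with $\|\theta\|\leq c\eps$:
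\begin{quote}
if the inputs are independent $\cN(0,I+\theta)$ vectors, then $\xi$ is within total variation distance $\delta$ of a matrix with independent $\cN(0,\eps I-\theta)$ columns.
\end{quote}
The algorithm uses $2^{O(K)}\mathrm{poly}(p,q,m)$ operations.
\end{prop}

Only the operator norm of $\theta$ is assumed to be small; its Frobenius norm may be of order $\eps\sqrt q$. The next proposition shows that the factor $v^*/\eps^2$ in \eqref{eq:n} is already needed for \ref{W1} alone.

\begin{prop}\label{prop:lower}
Let $\delta\leq1/10$ and $\eps\leq c/\sqrt{\log q}$. If some estimator $\hS$ satisfies \ref{W1} for all $\Sigma\in\cC(\cL,2\kappa)$, then $n\geq c\,v^*/\eps^2$, where $v^*$ is the parameter of $\cC(\cL,\kappa)$.
\end{prop}

\begin{remark}
The constants and the degree of the polynomial in Theorem~\ref{th:main} are large, and we do not propose the algorithm for practical use in its present form. Nor do we claim that the power of the logarithm is optimal.
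\end{remark}

\subsection{Consequences for variable selection}

Fix a set $\mathbb B$ of coefficient matrices and a loss function with values in $[0,1]$, which depends on $B$ and on the decision. Let $\mathcal R(\Sigma)$ be the minimax risk over $\mathbb B$ in Model~\eqref{eq:model} when $\Sigma$ is known and randomized rules are allowed.

\begin{coro}\label{cor:oracle}
Under \eqref{eq:n}, there is a single rule whose maximal risk over $\mathbb B$ is, for every $\Sigma\in\cC(\cL,\kappa)$, at most
$$
\mathcal R\big((1+2\eps)\Sigma\big)+3\delta .
$$
In particular, let $\mathbb B(s,a)$ be the set of matrices with at most $s$ nonzero entries, each of absolute value at least $a$. Let $a_\Sigma(s,\alpha)$ be the infimum of the values of $a$ for which the oracle can recover the sign pattern of every $B\in\mathbb B(s,a)$ with probability at least $1-\alpha$. For each $s$ and $a$, there is a rule which does not use $\Sigma$ and which recovers the sign pattern of every $B\in\mathbb B(s,a)$ with probability at least $1-\alpha-3\delta$, as soon as
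$$
a>\sqrt{1+2\eps}\ a_\Sigma(s,\alpha).
$$
\end{coro}

\begin{remark}
The comparison is with the best oracle procedure at the true $\Sigma$. It needs no irrepresentable condition, no restriction on $s$, and no formula for $a_\Sigma(s,\alpha)$.
\end{remark}

\begin{remark}
Property \ref{W2} also transfers finite-sample guarantees. Consider a selection procedure whose false discovery rate is at most $\alpha$ for every known covariance matrix, as in \citet{fithianlei}. Applied to $(\hS,\widetilde Y)$, it has false discovery rate at most $\alpha+\delta$. The same holds for levels of tests and non-coverage probabilities of confidence sets.
\end{remark}

\subsection{The stationary case}

\begin{coro}\label{cor:toeplitz}
Let $\cL$ be the space of symmetric Toeplitz matrices. Then
$$
\tfrac12\log q\ \leq\ v^*\ \leq\ \kappa^2(3+2\log q).
$$
Consequently, if $p$ and $\kappa$ are fixed, $q\to\infty$ and $n/\log^4q\to\infty$, then $\cC(\cL,\kappa)$ has an $(\eps_n,1/q)$-whitening with $\eps_n=O(\log^2q/\sqrt n)\to0$, and Corollary~\ref{cor:oracle} holds with these parameters.
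\end{coro}

\begin{remark}
After rescaling, this covers every stationary Gaussian noise whose spectral density is a measurable function lying between two known positive constants. These bounds give Assumptions (A7) and (A8) of \citet{perrot}. No counterpart of their rate conditions (A9) and (A10) is needed.
\end{remark}

\begin{remark}\label{rem:pattern}
If $\cL$ consists of the matrices whose off-diagonal support is contained in a known graph of maximal degree $k$, then $v(\cL)=1+k/2$, and $v^*\leq\kappa^2(1+k/2)$ by Lemma~\ref{lem:v}. Banded covariance matrices are thus covered without stationarity.
\end{remark}

\subsection{Case where $\Sigma^{-1}$ is sparse}

One might expect a whitening to exist as soon as $\Sigma$ can be estimated in operator norm. This is false. Let $\mathcal G_q$ be the class of matrices $\Sigma$ such that $I/2\preceq\Sigma\preceq2I$ and such that the graph of $\Sigma^{-1}$ is a forest with degrees at most $\log q$.

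\begin{theo}\label{th:sparse}
There are absolute constants $c>0$ and $q_0$ such that, if $q\geq q_0$ and if $\mathcal G_q$ has a $(1,1/4)$-whitening for some design $X$, then $n\geq cq$.
\end{theo}

\begin{remark}
On $\mathcal G_q$, a number of residual degrees of freedom which is polylogarithmic in $q$ suffices for \ref{W1} \citep{clime}. The obstruction therefore lies in \ref{W2}. For fixed $p$ the bound is sharp up to $\log^3q$, by Theorem~\ref{th:main} applied to the space of all symmetric matrices. Theorem~\ref{th:sparse} rules out a reduction valid for all $B$; it does not say that any particular selection problem is hard.
\end{remark}

\section{Proofs}\label{sec:proofs}

For a random number or operator $Z$, let $\|Z\|_K=(\PE\|Z\|^K)^{1/K}$. We use Markov's inequality in the form $\PP(\|Z\|>8\|Z\|_K)\leq8^{-K}$. Two standard facts will be used repeatedly; in both, $\varphi$ is a seminorm. First, if $\gamma$ is a centered Gaussian vector with covariance at most $s^2I$ and $g$ is standard Gaussian, Jensen's inequality gives
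\begin{equation}\label{eq:comp}
\|\varphi(\gamma)\|_K\leq s\,\|\varphi(g)\|_K.
\end{equation}
Second, if $\Phi$ is bilinear and $\gamma_1,\gamma_2$ are independent copies of $\gamma$, then
\begin{equation}\label{eq:dec}
\big\|\varphi\big(\Phi(\gamma,\gamma)-\PE\Phi(\gamma,\gamma)\big)\big\|_K\leq2\,\big\|\varphi\big(\Phi(\gamma_1,\gamma_2)\big)\big\|_K.
\end{equation}
Indeed, Jensen's inequality allows us to replace $\PE\Phi(\gamma,\gamma)$ by $\Phi(\tilde\gamma,\tilde\gamma)$ for an independent copy $\tilde\gamma$, and $\Phi(\gamma,\gamma)-\Phi(\tilde\gamma,\tilde\gamma)=\Phi(\gamma_1,\gamma_2)+\Phi(\gamma_2,\gamma_1)$ for $\gamma_{1,2}=(\gamma\pm\tilde\gamma)/\sqrt2$.

Given a space $L$ and a matrix $W\in\rset^{q\times k}$, we denote by $T_W:L\to\rset^{q\times k}$ the operator $H\mapsto HW$. Its adjoint $T_W^*$ maps $V$ to the orthogonal projection of $VW'$ on $L$.

\subsection{A norm on tensors}

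Fix $L$, an integer $K\geq2$ and an element $\vartheta\in L$. A \emph{tensor} is a multilinear form on a product of at least two Euclidean spaces, called its legs. Some of the legs which are equal to $L$ are designated as \emph{parameter legs}.

A \emph{filling} of a tensor leaves two legs open and inserts a vector in each of the others. In a parameter leg one inserts either $64\vartheta$ or a standard Gaussian vector. In any other leg one inserts a standard Gaussian vector. All these Gaussian vectors are independent. A filling thus turns a tensor $T$ into a random matrix $\overline T$, and we define the norm
$$
\tn{T}=\max_{\textrm{fillings}}\|\overline T\|_K .
$$
If $T$ is itself random, the expectation in this definition is over the filling only, so that $\tn T$ is a random variable.

We use two kinds of tensors. In both cases the number $k$ of parameter legs is called the degree.
\begin{itemize}
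\item A \emph{monomial} $P$ has two end legs and $k\geq0$ parameter legs. Inserting $t\in L$ in all parameter legs gives an operator $P(t)$ between the end legs. Products of monomials are formed by contracting the adjacent end legs and concatenating the parameter legs. The adjoint $P^*$ exchanges the end legs and has the same norm as $P$.
\item A \emph{term} $f$ has one output leg $\rset^{q\times p}$ and $k\geq1$ ordered parameter legs. Inserting $t$ in all of them gives $f(t)\in\rset^{q\times p}$. We write $f[x]$ for the result of inserting $x$ in the last parameter leg only. By declaring this leg to be an end leg, we obtain a monomial $f^\circ$ from $L$ to $\rset^{q\times p}$, with $f(t)=f^\circ(t)\,t$ and $\tn{f^\circ}\leq\tn f$.
\end{itemize}
Directly from the definition,
\begin{equation}\label{eq:eval}
\|P(\vartheta)\|\leq64^{-\deg P}\tn P,\qquad |f(\vartheta)|\leq\tn f\,|\vartheta|,\qquad
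\tn{f[\vartheta]}\leq\tn f/64\ \textrm{ if }\deg f\geq2.
\end{equation}

\begin{lemma}\label{lem:norm}
\begin{enumerate}[label=\rm(\roman*)]
\item\label{n1} For monomials, $\tn{P_1P_2}\leq\tn{P_1}\,\tn{P_2}$.
\item\label{n2} Let $T$ be a tensor with at least $3$ and at most $K+2$ legs. Let $T_\gamma$ be obtained by inserting in one leg a centered Gaussian vector $\gamma$ with covariance at most $s^2I$. Then $\big\|\,\tn{T_\gamma}\,\big\|_K\leq4s\tn T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Consider a filling of $P_1P_2$. If each factor has one open leg, the resulting matrix is the product of two independent matrices, which are fillings of $P_1$ and $P_2$ with the contracted leg open. Its norm $\|\cdot\|_K$ is at most $\tn{P_1}\tn{P_2}$. Suppose now that both open legs belong to $P_1$, the remaining case being symmetric. The parameter legs of $P_2$ are filled, which gives an operator $\overline P_2$, and its outer end leg contains a standard Gaussian vector $g$. The contracted leg of $P_1$ therefore receives $\overline P_2g$. Given $\overline P_2$, this vector is Gaussian with covariance at most $\|\overline P_2\|^2I$ and is independent of the other vectors inserted in $P_1$. By \eqref{eq:comp}, the $K$th moment is at most $\tn{P_1}^K\,\PE\|\overline P_2\|^K$. This proves \ref{n1}.

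By \eqref{eq:comp} again, the $K$th moment of any given filling of $T_\gamma$, averaged over $\gamma$, is at most $(s\tn T)^K$. There are at most $\binom{K+1}{2}2^{K}\leq4^K$ fillings. Bounding their maximum by their sum gives \ref{n2}.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition \ref{prop:sampler}]
Put
$$
R=2^{19},\qquad c_0=10^{-4},\qquad\rho=\frac R{\sqrt m},\qquad\vartheta=\frac\theta\rho,\qquad\tau_j=2^{-j}\sqrt{\eps/2},
$$
and use the norm $\tn\cdot$ associated with $\vartheta$. This norm serves only for the analysis.

We shall construct random polynomial maps $F_0,\dots,F_K$ from $L$ to $\rset^{q\times p}$, with coefficients computable from the data. At the unknown point $\vartheta$, each $F_j(\vartheta)$ is, up to a negligible error, Gaussian with the desired dependence on $\theta$. Each round uses $m$ new inputs, adds a little white noise to $F_j(\vartheta)$, and halves the bound on the non-constant part of $F_j$. After $K$ rounds, $F_K(\vartheta)$ may be replaced by the known matrix $F_K(0)$.

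Let $a_k$ be the monomial of degree one such that $a_k(t)$ is left multiplication by $\rho t$ on $\rset^{q\times k}$. Its fillings show that
$\tn{a_k}=\max(64\|\theta\|,\rho\|G\|_K,\rho\|T_W\|_K)$, where $G\in L$ and $W\in\rset^{q\times k}$ are standard Gaussian. By Lemma~\ref{lem:gauss}, if the constant $c$ is small enough and $C$ is large enough,
\begin{equation}\label{eq:a}
\tn{a_p}\leq\frac{c_0^2}{144}\,\tau_0^2\qquad\textrm{and}\qquad\tn{a_m}\leq2R.
\end{equation}

\medskip
\emph{Step 1: truncated square roots.}
Consider finitely many monomials $P_l$ from $\rset^{q\times p}$ to itself, called \emph{letters}, with positive weights $w_l$ such that $\sigma=\sum_l\sqrt{w_l}\leq1/24$. Write $\sqrt{1-x}=1+\sum_{i\geq1}b_ix^i$, where $|b_i|\leq1$. A \emph{word} is a monomial $b_iP_{l_1}\cdots P_{l_i}$ with $i\geq1$, and its weight is $32w_{l_1}\cdots w_{l_i}$. The square roots of the weights of all words add up to $\sqrt{32}\,\sigma/(1-\sigma)\leq6\sigma$. We keep the words of weight at least $4^{-K}$ and degree at most $K$; there are at most $2^K$ of them. Let $Q(t)$ be the identity plus the sum of the kept words evaluated at $t$.

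For a standard Gaussian $Z\in\rset^{q\times p}$, the map $t\mapsto Q(t)Z$ is a constant plus a sum of terms, one for each kept word of positive degree. Each term inherits the weight of its word. Suppose that $\tn{P_l}\leq w_l$ for all $l$ and that $P(\vartheta)=\sum_lP_l(\vartheta)$ is symmetric. By Lemma~\ref{lem:norm} and Markov's inequality,
\begin{equation}\label{eq:word}
\textrm{each of these terms has norm at most its weight, with probability at least }1-8^{-K}.
\end{equation}
Moreover $\|P(\vartheta)\|\leq\sigma^2<1$, and
\begin{equation}\label{eq:sqrt}
\big\|Q(\vartheta)-(I-P(\vartheta))^{1/2}\big\|\leq2^{-K}.
\end{equation}
Indeed, by \eqref{eq:eval}, the words of weight less than $4^{-K}$ contribute at most $2^{-K}\cdot6\sigma$, and those of degree larger than $K$ contribute at most $64^{-K}(6\sigma)^2$.

\medskip
\emph{Step 2: the algorithm.}
The maps have the form
$$
F_j(t)=\xi_j+\tau_j\sum_{f\in\cF_j}f(t),
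$$
where $\xi_j\in\rset^{q\times p}$ and $\cF_j$ is a list of terms of degree at most $K$. The terms carry deterministic weights satisfying
\begin{equation}\label{eq:inv}
w(f)\geq4^{-K}\qquad\textrm{and}\qquad\sum_{f\in\cF_j}\sqrt{w(f)}\leq c_0.
\end{equation}
In particular $\cF_j$ has at most $2^K$ elements.

We start from $F_0(t)=\tau_0Q(t)Z_0$, where $Z_0$ is standard Gaussian and Step 1 is applied to the single letter $a_p/\tau_0^2$ with weight $c_0^2/144$. Then \eqref{eq:inv} holds for $j=0$.

In round $j\in\{1,\dots,K\}$, let $V\in\rset^{q\times m}$ contain $m$ new inputs. Draw standard Gaussian matrices $W\in\rset^{q\times m}$ and $Z_j\in\rset^{q\times p}$, put $U=V+W$, and define
\begin{align*}
N(t)&=\frac{1}{\rho m}\,T_U^*(V-W-\rho tW), &
\Delta&=\frac1m\,T_U^*T_W-\mathrm{Id}_L,\\
\Lambda(t)&=\frac{1}{R^2m}\,T_U^*\big(2+3a_m(t)+a_m(t)^2\big)T_U, &
M(t)&=2\sum_{f\in\cF_{j-1}}f^\circ(t).
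\end{align*}
Observe that
\begin{equation}\label{eq:id}
F_{j-1}(t)=\xi_{j-1}+\tau_jM(t)\,t\qquad\textrm{and}\qquad t+N(t)=N(0)-\Delta t.
\end{equation}
Write $\Lambda=\Lambda_0+\Lambda_1+\Lambda_2$ as a sum of monomials of degrees $0$, $1$ and $2$. We apply Step 1 to
$$
P(t)=M(t)\Lambda(t)M(t)^*,
$$
with letters $4f_1^\circ\Lambda_s(f_2^\circ)^*$ for $f_1,f_2\in\cF_{j-1}$ and $s\in\{0,1,2\}$, and with weights $6400\,w(f_1)w(f_2)$. Here $\sigma\leq240c_0^2$. With the resulting $Q$, consider
\begin{equation}\label{eq:update}
\xi_{j-1}+\tau_j\big\{M(t)N(0)-M(t)\Delta t+Q(t)Z_j\big\}.
\end{equation}
Besides the terms of $Q(t)Z_j$, this expression contains two contributions for each $f\in\cF_{j-1}$:
$$
f^{(1)}=2f[N(0)]\qquad\textrm{and}\qquad f^{(2)}=-2f(\cdot,\dots,\cdot,\Delta\,\cdot).
$$
If $\deg f=1$, then $f^{(1)}$ is a constant. In all other cases these are terms, and we give them the weight $w(f)/16$. We define $F_j$ as \eqref{eq:update} after collecting all constants in $\xi_j$ and discarding the terms of weight less than $4^{-K}$. Property \eqref{eq:inv} is preserved, since $2\cdot c_0/4+6\cdot240c_0^2\leq c_0$.

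The output is $\xi=\xi_K+\tau_*Z_*$, where $Z_*$ is a new standard Gaussian matrix and $\tau_*^2=\eps-\sum_{j=0}^K\tau_j^2\geq\eps/3$. None of these operations involves $\theta$.

\medskip
\emph{Step 3: the weights dominate the norms.}
Let $\Omega_j$ be the event that, up to round $j$, every term which was formed, discarded or not, has norm at most its weight, and that $\|T_U\|\leq20\sqrt m$ in each round. By \eqref{eq:a} and \eqref{eq:word}, $\PP(\Omega_0^c)\leq4^{-K}$. We now condition on the rounds before $j$ and suppose that $\Omega_{j-1}$ holds.

Let $\Gamma=I+\theta\preceq2I$. Corresponding columns of $U=V+W$ and $V-\Gamma W$ have cross-covariance $\Gamma-\Gamma=0$, so these two matrices are independent. The columns of $V-\Gamma W$ have covariance $\Gamma+\Gamma^2=2I+3\theta+\theta^2$. Since $N(\vartheta)=T_U^*(V-\Gamma W)/(\rho m)$, it follows that
\begin{equation}\label{eq:key}
\textrm{given }U,\quad N(\vartheta)\sim\cN\big(0,\Lambda(\vartheta)\big),\qquad\textrm{where }\|\Lambda(\vartheta)\|\leq\frac{6\|T_U\|^2}{R^2m}.
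\end{equation}
By \eqref{eq:comp} and Lemma~\ref{lem:gauss}, $\|T_U\|_K\leq\sqrt{6m}$. Let $f\in\cF_{j-1}$ have degree at least $2$. Lemma~\ref{lem:norm}\ref{n2}, applied conditionally on $U$, gives
\begin{equation}\label{eq:b1}
\big\|\,\tn{f[N(\vartheta)]}\,\big\|_K\leq24\,w(f)/R.
\end{equation}
Next, $m\Delta=T_V^*T_W+(T_W^*T_W-\PE T_W^*T_W)$. By \eqref{eq:comp} and \eqref{eq:dec}, every seminorm $\varphi$ satisfies
$$
\|\varphi(\Delta)\|_K\leq\frac4m\,\|\varphi(T_{W_1}^*T_{W_2})\|_K,
$$
where $W_1,W_2$ are independent copies of $W$. For $H\in L$ we have $\langle H,T_{W_1}^*T_{W_2}\vartheta\rangle=\langle\vartheta HW_1,W_2\rangle$. Given $W_1$, the vector $T_{W_1}^*T_{W_2}\vartheta$ is therefore centered Gaussian with covariance at most $\|\vartheta\|^2\|T_{W_1}\|^2\,\mathrm{Id}_L$. Since $\|\vartheta\|\leq\sqrt m/R$, Lemmas~\ref{lem:norm}\ref{n2} and \ref{lem:gauss} yield, for $C$ large enough,
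\begin{equation}\label{eq:b2}
\big\|\,\tn{f[\Delta\vartheta]}\,\big\|_K\leq24\,w(f)/R\qquad\textrm{and}\qquad\|\Delta\|_K\leq24/R.
\end{equation}

Suppose that none of the variables in \eqref{eq:b1} and \eqref{eq:b2} exceeds $8$ times its bound. By \eqref{eq:id}, $N(0)=\vartheta+N(\vartheta)+\Delta\vartheta$, so that \eqref{eq:eval} gives
$$
\tn{f^{(1)}}\leq2\Big(\frac1{64}+\frac{384}{R}\Big)w(f)\leq\frac{w(f)}{16}.
$$
In a filling of $f^{(2)}$, the last parameter leg is open, or Gaussian, or contains $64\vartheta$. In the first two cases the norm $\|\cdot\|_K$ is at most $2\|\Delta\|\tn f$, by \eqref{eq:comp} in the Gaussian case. In the third case it is at most $128\tn{f[\Delta\vartheta]}$. Hence
$$
\tn{f^{(2)}}\leq\frac{128\cdot192}{R}\,w(f)\leq\frac{w(f)}{16}.
$$
The last bound also holds when $\deg f=1$, since only the first case can then occur.

Finally, $\|T_U\|\leq20\sqrt m$ with probability at least $1-8^{-K}$. On this event, \eqref{eq:a} and Lemma~\ref{lem:norm}\ref{n1} give $\tn{\Lambda_s}\leq1600$ for $s=0,1,2$. The letters then have norms at most their weights, and \eqref{eq:word} applies because $Z_j$ is independent of them. In total we have excluded at most $8\cdot2^K$ events of probability at most $8^{-K}$ in round $j$. Thus
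\begin{equation}\label{eq:Omega}
\PP(\Omega_K^c)\leq8(K+1)4^{-K}.
\end{equation}

\medskip
\emph{Step 4: the law of the output.}
In round $j$, define
$$
\gamma_j=M(\vartheta)N(\vartheta)+(I-P(\vartheta))^{1/2}Z_j
$$
on the event $\Omega_{j-1}\cap\{\|T_U\|\leq20\sqrt m\}$, and $\gamma_j=Z_j$ outside it. This event is determined by the previous rounds and by $U$. Given these, $M(\vartheta)N(\vartheta)$ is centered Gaussian with covariance $P(\vartheta)$ by \eqref{eq:key}, so that $\gamma_j$ is standard Gaussian. Hence $Z_0,\gamma_1,\dots,\gamma_K$ are independent standard Gaussian matrices. Put
$$
\xi^*=(\tau_0^2I-\theta)^{1/2}Z_0+\sum_{j=1}^K\tau_j\gamma_j .
$$
The columns of $\xi^*+\tau_*Z_*$ are independent with law exactly $\cN(0,\eps I-\theta)$.

By \eqref{eq:id}, the value of \eqref{eq:update} at $t=\vartheta$ is $F_{j-1}(\vartheta)+\tau_j\{M(\vartheta)N(\vartheta)+Q(\vartheta)Z_j\}$. The discarded terms have total weight at most $2^{-K}$. On $\Omega_K$, \eqref{eq:eval} and \eqref{eq:sqrt} therefore give
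$$
|F_j(\vartheta)-F_{j-1}(\vartheta)-\tau_j\gamma_j|\leq\tau_j2^{-K}(|\vartheta|+|Z_j|).
$$
In the same way, $|F_0(\vartheta)-(\tau_0^2I-\theta)^{1/2}Z_0|\leq\tau_02^{-K}|Z_0|$ and $|F_K(\vartheta)-\xi_K|\leq\tau_K|\vartheta|$. The total variation distance between $\cN(x,\tau_*^2I)$ and $\cN(y,\tau_*^2I)$ is at most $|x-y|/\tau_*$. The distance between the laws of $\xi$ and $\xi^*+\tau_*Z_*$ is thus at most
$$
\PP(\Omega_K^c)+\frac{\PE\big[\mathbf 1_{\Omega_K}|\xi_K-\xi^*|\big]}{\tau_*}\leq8(K+1)4^{-K}+4\cdot2^{-K}\big(|\vartheta|+\sqrt{pq}\big).
$$
Since $|\vartheta|\leq\eps\sqrt{qm}\leq K\sqrt{2Cqd}$ and $K\geq C\log(qd/\delta)$, this is at most $\delta$ when $C$ is large enough.

\medskip
\emph{Step 5: the running time.}
We store each term as a tree of contractions of the elementary tensors $a_p$, $a_m$, $T_U$, $\Delta$, $N(0)$ and $Z_j$ of the various rounds. Each of them has at most three legs. Let $s(f)$ be the number of nodes of the tree. We claim that $w(f)\leq c_0^22^{-s(f)}$.

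An initial word of length $i$ gives $i+1$ nodes and has weight $32(c_0^2/144)^i$, so the claim holds in $\cF_0$. Passing to $f^{(1)}$ or $f^{(2)}$ adds one node and divides the weight by $16$. A letter has at most $s(f_1)+s(f_2)+4$ nodes. Hence a word of length $i$ which has $s$ nodes once $Z_j$ is inserted has weight at most $64(16\cdot6400\,c_0^4)^i2^{-s}\leq c_0^22^{-s}$. This proves the claim, also for words of degree zero.

All kept trees thus have at most $2K$ nodes, and each constant contribution is evaluated from the leaves in polynomial time. Since the weight of a word decreases when a letter is appended, the kept words are listed in $2^{O(K)}$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $(O_1,O_2)$ be an orthogonal matrix such that the $p$ columns of $O_1$ span the range of $X$. The $n-p$ rows of $O_2'Y$ are independent $\cN(0,\Sigma)$ vectors, independent of $O_1'Y$. We split them into batches. Put $d=16v^*+p$ and $K=\lceil C\log(pq\kappa/\delta)\rceil$. If an upper bound is used for $v^*$, we may assume that it is at most $q$.

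We first compute a pilot estimator. It combines the scoring iteration of \citet{anderson} with a gradual reduction of the condition number, as in \citet{kamath}. Let $\lambda_k=2^{-k}\kappa$ for $0\leq k\leq k_0=\lceil\log_2\kappa\rceil$, and let $S_0=\kappa I$. We maintain matrices $S_k\in\cL$ such that
\begin{equation}\label{eq:pilot}
\tfrac12(\Sigma+\lambda_kI)\preceq S_k\preceq2(\Sigma+\lambda_kI),
\end{equation}
which is true for $k=0$. Assume \eqref{eq:pilot} and take $L=\cL_{S_k}$. Since $(\Sigma+\lambda_kI)/(1+\lambda_k)$ belongs to $\cC(\cL,\kappa)$, Lemma~\ref{lem:v} gives $v(L)\leq16v^*$.

Let the columns of $V$ be $m_1=\lceil C_1dK^2/\eps^2\rceil$ new noise vectors multiplied by $S_k^{-1/2}$. Their covariance $\Gamma$ belongs to $L$ and satisfies $\Gamma\preceq2I$. The matrix $\widehat\Gamma=T_V^*V/m_1\in L$ has mean $\Gamma$. By \eqref{eq:dec}, \eqref{eq:comp} and Lemma~\ref{lem:gauss}, with $W_1,W_2\in\rset^{q\times m_1}$ and $G\in L$ independent and standard Gaussian,
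$$
\|\widehat\Gamma-\Gamma\|_K\leq\frac4{m_1}\|T_{W_1}^*W_2\|_K\leq\frac4{m_1}\|T_{W_1}\|_K\|G\|_K\leq C\sqrt{\frac{Kd}{m_1}}.
$$
With probability at least $1-8^{-K}$ we thus have $\|\widehat\Gamma-\Gamma\|\leq\eta$, where $\eta/\eps$ can be made smaller than any given constant by the choice of $C_1$. The matrix $\widehat S_k=S_k^{1/2}\widehat\Gamma S_k^{1/2}\in\cL$ then satisfies
$$
\pm(\widehat S_k-\Sigma)\preceq2\eta(\Sigma+\lambda_kI).
$$
Hence $S_{k+1}=\widehat S_k+\lambda_{k+1}I$ satisfies \eqref{eq:pilot} if $\eta\leq1/8$. Since $\lambda_{k_0}\leq1$, the pilot $S=\widehat S_{k_0}$ satisfies $\pm(S-\Sigma)\preceq4\eta\Sigma$ with probability at least $1-(k_0+1)8^{-K}\geq1-\delta/2$. If $S$ or some $S_k$ fails to be positive definite, we replace it by $I$.

On this event, $v(\cL_S)\leq16v^*$, and $\theta=S^{-1/2}\Sigma S^{-1/2}-I$ belongs to $\cL_S$ and has norm at most $8\eta$. Conditionally on $S$, we apply Proposition~\ref{prop:sampler}, with $\cL_S$, $\eps/2$ and $\delta/2$, to new noise vectors multiplied by $S^{-1/2}$. With its output $\xi$ and a new standard Gaussian $(n-p)\times q$ matrix $Z$, we set
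$$
\hS=(1+\eps/2)S,\qquad\widetilde Y=O_1\big(O_1'Y+\xi'S^{1/2}\big)+O_2Z\hS^{1/2}.
$$
Property \ref{W1} follows from $\|\theta\|\leq\eps/4$. Up to total variation distance $\delta/2$, the rows of $\xi'S^{1/2}$ are independent centered Gaussian vectors with covariance $S^{1/2}(\eps I/2-\theta)S^{1/2}=\hS-\Sigma$. They are independent of $O_1'Y$, which gives \ref{W2}. The number of noise vectors used is at most $CdK^3/\eps^2$, as allowed by \eqref{eq:n}, and $2^{O(K)}$ is polynomial in $pq\kappa/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
For each positive definite matrix with rational entries, fix a rule whose maximal risk under this covariance is within $\delta$ of the minimax risk. Given $(\hS,\widetilde Y)$, let $\overline\Sigma$ be the first such matrix, in a fixed enumeration, with $\hS\preceq\overline\Sigma\preceq(1+\eps/2)\hS$. Add independent $\cN(0,\overline\Sigma-\hS)$ vectors to the rows of $\widetilde Y$ and apply the rule attached to $\overline\Sigma$. By \ref{W2}, the risk is at most $\PE\,\mathcal R(\overline\Sigma)+2\delta$. The function $\mathcal R$ is nondecreasing for $\preceq$, since noise can always be added. By \ref{W1}, $\overline\Sigma\preceq(1+2\eps)\Sigma$ with probability at least $1-\delta$, which proves the first claim. The second follows because dividing $Y$ by $\sqrt{1+2\eps}$ turns sign recovery over $\mathbb B(s,a)$ with covariance $(1+2\eps)\Sigma$ into sign recovery over $\mathbb B(s,a/\sqrt{1+2\eps})$ with covariance $\Sigma$.
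\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:toeplitz}]
Let $J$ be the nilpotent shift matrix. The matrices $A_0=I/\sqrt q$ and $A_k=(J^k+J'^k)/\sqrt{2(q-k)}$, $1\leq k<q$, form an orthonormal basis of $\cL$. For $k\geq1$, $\|A_k^2\|\leq2/(q-k)$ and $(A_k^2)_{1,1}=1/(2(q-k))$. Hence $\frac12\log q\leq v(\cL)\leq3+2\log q$. Lemma~\ref{lem:v} with $S=\sqrt\kappa I$ and $\lambda=\sqrt\kappa$ gives $v(\cL)\leq v^*\leq\kappa^2v(\cL)$, and Theorem~\ref{th:main} concludes.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use Assouad's method with $B=0$. Fix $\Sigma\in\cC(\cL,\kappa)$, put $L=\cL_\Sigma$ and $v=v(L)$, and let $u$ be a unit top eigenvector of $\sum_iA_i^2$. Choose the basis $(A_i)$ so that it diagonalizes $T_u^*T_u$. The vectors $A_iu$ are then orthogonal, and the numbers $s_i=|A_iu|^2$ add up to $v$. For independent uniform signs $\omega_i$, let
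$$
\theta_\omega=h\sum_i\omega_iA_i,\qquad h=\frac{4\eps}{\sqrt v},\qquad\Sigma_\omega=\tfrac32\Sigma^{1/2}(I+\theta_\omega)\Sigma^{1/2}.
$$
Since $\PE\|\sum_i\omega_iA_i\|\leq\sqrt{\pi/2}\,\PE\|G\|$, inequality \eqref{eq:nck} gives $\PE\|\theta_\omega\|\leq C\eps\sqrt{\log q}$. The set $\Omega=\{\omega:\|\theta_\omega\|\leq1/3\}$ thus has probability at least $0.99$, and $\Sigma_\omega\in\cC(\cL,2\kappa)$ for $\omega\in\Omega$. Outside $\Omega$ the data may be given any law.

Suppose that $nh^2$ is smaller than a sufficiently small constant. If two elements of $\Omega$ differ in one coordinate, the Kullback--Leibler divergence between the corresponding laws of $Y$ is at most $Cnh^2$, so their total variation distance is at most $1/4$. Define $\widehat\theta$ by $\hS=\frac32\Sigma^{1/2}(I+\widehat\theta)\Sigma^{1/2}$, and let $\widehat\omega_i$ be the sign of $\langle\widehat\theta u,A_iu\rangle$. Then $\PP(\omega\in\Omega,\widehat\omega_i\neq\omega_i)\geq0.98\cdot3/8\geq1/3$ for each $i$. The variable $\mathbf 1_\Omega\sum_is_i\mathbf 1\{\widehat\omega_i\neq\omega_i\}/v$ lies in $[0,1]$, so it exceeds $1/6$ with probability at least $1/5$. In that case $|(\widehat\theta-\theta_\omega)u|^2\geq h^2v/6>(4\eps/3)^2$. But the inequalities in \ref{W1} imply $\|\widehat\theta-\theta_\omega\|\leq4\eps/3$, which contradicts $\delta\leq1/10$. Hence $nh^2\geq c$, and we take the supremum over $\Sigma$.
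\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sparse}]
We hide many weak correlations along a random forest. A whitening would have to add a noise with the opposite correlations, and we show that no vector computed from the data can have them.

If the theorem were false, there would be a sequence of $(1,1/4)$-whitenings with $q\to\infty$ and $n/q\to0$. Choose $A\to\infty$ such that $nA^4/q\to0$, and put $a=A/\sqrt q$. Then $\eta=na^2\to0$, $na^4=o(1/q)$ and $a\sqrt{\log q}\to0$.

\medskip
\emph{Step 1: the prior.}
For each $j$, draw independently a uniform $\pi(j)\in\{1,\dots,q\}$ and a uniform sign $s_j$. If $i=\pi(j)<j$, we call $(i,j)$ an edge and set $M_{j,i}=s_j$. All other entries of $M$ are zero. With independent standard Gaussian variables $g_j$, define $e_j=as_je_i+\sqrt{1-a^2}\,g_j$ if $(i,j)$ is an edge, and $e_j=g_j$ if $\pi(j)\geq j$. The covariance $\Sigma_M$ of $e$ has unit diagonal, and its entry on an edge $(i,j)$ is $as_j$. Moreover
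$$
\Sigma_M^{-1}=(I-aM)'D^{-1}(I-aM),
$$
where $D$ is diagonal with entries $1$ or $1-a^2$. Each row of $M$ has at most one nonzero entry, so the graph of $\Sigma_M^{-1}$ is the forest formed by the edges.

Each degree is stochastically dominated by one plus a binomial variable with parameters $q$ and $1/q$. Hence the sum of the squared degrees is $O_P(q)$, and all degrees are at most $\log q$ with probability tending to one. In that case $\|M\|^2\leq\log q$, so $\PP(\Sigma_M\in\mathcal G_q)\to1$. The number of edges is $(1/2+o_P(1))q$.

\medskip
\emph{Step 2: reduction to an additive correction.}
Take $XB=x\beta'$, where $x$ is a unit vector in the range of $X$ and $\beta\sim\cN(0,q^2I)$. After a rotation, the data consist of $y=Y'x=\beta+e$, with $e\sim\cN(0,\Sigma_M)$, and of $n-1$ rows of pure noise. We may add one more such row. Let $\zeta_1,\dots,\zeta_q\in\rset^n$ be the columns of this noise matrix, and put $\xi=\widetilde Y'x-y$, so that $\widetilde Y'x-\beta=e+\xi$.

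Replacing $y$ by an independent $\cN(0,q^2I)$ vector changes the joint law of $(M,e,\zeta,y)$ by at most $\PE|e|/q\to0$ in total variation. We may therefore assume that $(\hS,\xi)$ is a function of $\zeta$ and of independent randomness, and that the following holds. First, $\hS\preceq4I$ with probability at least $3/4-o(1)$. Second, the laws of
\begin{equation}\label{eq:two}
(M,\hS,e+\xi)\qquad\textrm{and}\qquad(M,\hS,z^*),\quad z^*=\hS^{1/2}g,
\end{equation}
are within distance $1/4+o(1)$, where $g$ is an independent standard Gaussian vector.

\medskip
\emph{Step 3: the posterior.}
Let $\PP_0$ be the law under which the $\zeta_j$ are independent standard Gaussian vectors. By Mehler's formula, the density of $\cN(r\zeta,(1-r^2)I)$ with respect to $\cN(0,I)$ at $\zeta'$ is $\sum_\alpha r^{|\alpha|}H_\alpha(\zeta)H_\alpha(\zeta')$, where the $H_\alpha$ are the orthonormal Hermite polynomials on $\rset^n$. Let $h^+$ and $h^-$ be the parts of this sum with even and odd $|\alpha|$, at $r=a$. Write $h^-(\zeta,\zeta')=a\langle\zeta,\zeta'\rangle+k(\zeta,\zeta')$. There are at most $n^l$ indices with $|\alpha|=l$. With $L^2$ norms under $\PP_0$ and the notation of Lemma~\ref{lem:cut}, we get for large $q$
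\begin{equation}\label{eq:mehler}
\|h^+-1\|_{L^2}^2\leq2\eta^2,\qquad\|k\|_{L^2}^2\leq\|h^-\|_{L^2}^2\leq2\eta,\qquad\|k\circ k\|_{L^2}^2\leq2(na^4)^3=o(q^{-3}).
\end{equation}
The likelihood and the prior both factorize over $j$. The marginal density of $\zeta$ with respect to $\PP_0$ is therefore $\prod_jZ_j$, the rows of $M$ are independent given $\zeta$, and $\overline M=\PE[M\mid\zeta]$ is given by
$$
Z_j=1+\frac1q\sum_{i<j}\big(h^+(\zeta_i,\zeta_j)-1\big),\qquad\overline M_{j,i}=\frac{h^-(\zeta_i,\zeta_j)}{qZ_j}\quad(i<j).
$$
Under $\PP_0$, the $Z_j-1$ are martingale differences with variances at most $2\eta^2/q$. Hence $\sum_j(Z_j-1)$ and $\sum_j(Z_j-1)^2$ tend to zero in probability. It follows that $\min_jZ_j\geq1/2$ with probability tending to one, and that $\prod_jZ_j\to1$ in probability. The marginal law of $\zeta$ is thus within $o(1)$ of $\PP_0$ in total variation, and bounds in probability on functions of $\zeta$ may be proved under $\PP_0$.

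We claim that
\begin{equation}\label{eq:post}
|\overline M|=O_P(1)\qquad\textrm{and}\qquad\inf_{u\in[-1,1]^q}u'\overline Mu\geq-O_P(\sqrt q).
\end{equation}
The first bound follows from \eqref{eq:mehler}. For the second, replacing each $Z_j$ by $1$ changes $u'\overline Mu$ by at most $(2/q)\sum_{i<j}|h^-(\zeta_i,\zeta_j)|\,|Z_j-1|$ when $\min_jZ_j\geq1/2$. This has $\PP_0$-mean $O(\sqrt q)$ by the Cauchy--Schwarz inequality. The contribution of $k$ is then $O_P(\sqrt q)$, uniformly in $u$, by Lemma~\ref{lem:cut} and \eqref{eq:mehler}. What remains is nonnegative apart from a small diagonal part:
$$
\frac aq\sum_{i<j}u_iu_j\langle\zeta_i,\zeta_j\rangle\geq-\frac a{2q}\sum_i|\zeta_i|^2=-O_P(an),
$$
and $an=o(\sqrt q)$. This proves \eqref{eq:post}.

\medskip
\emph{Step 4: a test.}
Let $t=1/100$ and, with sums over the edges $(i,j)$,
$$
T(z)=\sum s_j\sin(tz_i)\sin(tz_j),\qquad Q(z)=\sum(z_i^2+z_j^2).
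$$
The squared norm of the gradient of $T$ is at most the sum of the squared degrees. By the Gaussian Poincar\'e inequality, given $M$, the variance of $T$ is $O_P(q)$, uniformly over all Gaussian laws with covariance at most $4I$.

Consider first $z^*$, on the event $\hS\preceq4I$. Given $(M,\hS)$, the mean of $T(z^*)$ is $\langle M,H\rangle$, where
$$
H_{j,i}=\exp\big(-t^2(\hS_{i,i}+\hS_{j,j})/2\big)\sinh(t^2\hS_{i,j}).
$$
We have $|H_{j,i}|\leq\min(1,|\hS_{i,j}|)$, so $|H|\leq4\sqrt q$. Given $\zeta$ and the independent randomness, $\langle M,H\rangle$ has variance at most $q$ and mean $\langle\overline M,H\rangle$, which is $O_P(\sqrt q)$ by \eqref{eq:post}. Thus $T(z^*)=O_P(\sqrt q)$ on this event. The conditional mean of $Q(z^*)$ is at most $8q$. Therefore
$$
\PP\big(Q(z^*)\leq800q,\ T(z^*)\leq\sqrt{Aq}\big)\geq0.74-o(1).
$$
We now use \eqref{eq:two}, the bound $\PP(Q(e)>800q)\leq0.01$ and the inequality $Q(\xi)\leq2Q(e+\xi)+2Q(e)$. They give
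\begin{equation}\label{eq:contra}
\PP\big(Q(\xi)\leq3200q,\ T(e+\xi)\leq\sqrt{Aq}\big)\geq0.48-o(1).
\end{equation}

On the other hand, $e$ is independent of $\xi$ given $M$. With $u_i=\sin(t\xi_i)$, a direct computation gives
$$
\PE[T(e+\xi)\mid M,\xi]=\exp(-t^2)\Big\{\cosh(t^2a)\,u'Mu+\sinh(t^2a)\sum\cos(t\xi_i)\cos(t\xi_j)\Big\}.
$$
Given $\zeta$ and the independent randomness, $u'Mu$ has variance at most $q$ and mean $u'\overline Mu$. Hence $u'Mu\geq-O_P(\sqrt q)$ by \eqref{eq:post}. Since $\cos b\cos b'\geq1-(b^2+b'^2)/2$, the last sum is at least $(0.34-o_P(1))q$ when $Q(\xi)\leq3200q$. On this event we conclude that $T(e+\xi)\geq cA\sqrt q-O_P(\sqrt q)$. As $A\to\infty$, the probability in \eqref{eq:contra} tends to zero, which is a contradiction.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

We use the noncommutative Khintchine inequality \citep{lustpiquard} in its Gaussian form. If $Z$ is a centered Gaussian matrix, $K\geq2$ and $\|\cdot\|_{S_K}$ is the Schatten norm, then
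$$
\big(\PE\|Z\|_{S_K}^K\big)^{1/K}\leq C\sqrt K\max\big(\|(\PE Z^*Z)^{1/2}\|_{S_K},\|(\PE ZZ^*)^{1/2}\|_{S_K}\big).
$$
The matrices $\PE Z^*Z$ and $\PE ZZ^*$ have the same trace. Hence, if one of the two dimensions of $Z$ is at most $q^2$ and $K\geq\max(2,\log q)$,
\begin{equation}\label{eq:nck}
\|Z\|_K\leq C\sqrt K\max\big(\|\PE Z^*Z\|,\|\PE ZZ^*\|\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $d\geq\max(1,v(L))$ and $K\geq\max(2,\log q)$. If $G\in L$ and $W\in\rset^{q\times k}$ are standard Gaussian, then
$$
\|G\|_K\leq C\sqrt{Kd}\qquad\textrm{and}\qquad\|T_W\|_K\leq C\sqrt{K(d+k)}.
$$
If $W_1,W_2\in\rset^{q\times m}$ are independent and standard Gaussian, and if $m/(dK^2)$ exceeds a large enough absolute constant, then
$$
\|T_{W_1}^*T_{W_2}\|_K\leq CK\sqrt{dm}\qquad\textrm{and}\qquad\|T_{W_1}\|_K\leq\sqrt{2m}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
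We have $\PE G^2=\sum_iA_i^2$ and $\PE T_W^*T_W=k\,\mathrm{Id}_L$. For a fixed $V$, we also have $\PE|T_W^*V|^2=\sum_i|A_iV|^2\leq d|V|^2$. The first two bounds follow from \eqref{eq:nck}.

Consider the $q\times Dm$ matrix $S=(A_1W_2,\dots,A_DW_2)$. Since $\PE SS'=m\sum_iA_i^2$ and $\PE S'S=I$, \eqref{eq:nck} gives $\|S\|_K\leq C\sqrt{Kdm}$. Given $W_2$, the operator $Z=T_{W_1}^*T_{W_2}$ is centered Gaussian, and for $H\in L$,
$$
\PE\big[|ZH|^2\mid W_2\big]=\sum_i|A_iHW_2|^2\leq d\,\|T_{W_2}\|^2|H|^2,\qquad
\PE\big[|Z^*H|^2\mid W_2\big]=|HS|^2\leq\|S\|^2|H|^2.
$$
Applying \eqref{eq:nck} conditionally on $W_2$ gives $\|Z\|_K\leq C\sqrt K\,(\sqrt d\,\|T_{W_2}\|_K+\|S\|_K)\leq CK\sqrt{dm}$. Finally, by \eqref{eq:dec}, $\|T_{W_1}^*T_{W_1}-m\,\mathrm{Id}_L\|_K\leq2\|Z\|_K\leq m$, so that $\|T_{W_1}\|_K^2\leq\|T_{W_1}^*T_{W_1}\|_K\leq2m$.
\end{proof}

\begin{lemma}\label{lem:v}
The space $\cL_S$ does not change when $S$ is multiplied by a positive number. If $S,\widetilde S\in\cL$ are positive definite and $S/\lambda\preceq\widetilde S\preceq\lambda S$, then $v(\cL_{\widetilde S})\leq\lambda^4v(\cL_S)$.
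\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:v}]
The first claim holds because $\cL$ is a linear space. Let $H_S$ be the standard Gaussian element of $\cL$ for the quadratic form $H\mapsto\tr(S^{-1}HS^{-1}H)$. Then $S^{-1/2}H_SS^{-1/2}$ is standard Gaussian in $\cL_S$, so that
$$
v(\cL_S)=\sup_{u\neq0}\frac{\PE[u'H_SS^{-1}H_Su]}{u'Su}.
$$
Since $\tr(\widetilde S^{-1}H\widetilde S^{-1}H)\geq\lambda^{-2}\tr(S^{-1}HS^{-1}H)$, the covariance of $H_{\widetilde S}$ is at most $\lambda^2$ times that of $H_S$. The inequalities $\widetilde S^{-1}\preceq\lambda S^{-1}$ and $u'\widetilde Su\geq u'Su/\lambda$ each contribute one more factor $\lambda$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\zeta,\zeta_1,\dots,\zeta_q$ be independent and identically distributed. Let $k$ be a symmetric square-integrable kernel, and let $k\circ k(x,x')=\PE[k(x,\zeta)k(x',\zeta)]$. Then
$$
\PE\sup_{u\in[-1,1]^q}\Big|\sum_{i\neq j}u_iu_jk(\zeta_i,\zeta_j)\Big|\leq C\Big(q^{3/2}\|k\|_{L^2}+q^2\|k\circ k\|_{L^2}^{1/2}\Big).
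$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
The sum over $i\neq j$ equals four times the average, over all subsets $\mathcal I$ of $\{1,\dots,q\}$, of the sum over $i\in\mathcal I$ and $j\notin\mathcal I$. It is thus enough to bound $\PE\sup_u\sum_{j\notin\mathcal I}|f_u(\zeta_j)|$ for a fixed $\mathcal I$, where $f_u=\sum_{i\in\mathcal I}u_ik(\zeta_i,\cdot)$. We condition on $(\zeta_i)_{i\in\mathcal I}$ and use symmetrization and the contraction principle \citep[Chapters 4 and 6]{ledoux}. With independent uniform signs $\omega_j$, this expectation is at most
$$
q\,\PE\sup_u\|f_u\|_{L^2}+C\sum_{i\in\mathcal I}\PE\Big|\sum_{j\notin\mathcal I}\omega_jk(\zeta_i,\zeta_j)\Big|.
$$
The second part is at most $Cq^{3/2}\|k\|_{L^2}$. For the first, $\sup_u\|f_u\|_{L^2}^2\leq\sum_{i,i'\in\mathcal I}|k\circ k(\zeta_i,\zeta_{i'})|$, whose mean is at most $q\|k\|_{L^2}^2+q^2\|k\circ k\|_{L^2}$.
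\end{proof}

\end{document}
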